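# A Short Proof of the Approximation Guarantees for the Covering Path Problem on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the covering path problem on a grid (CPPG), a vehicle must stop within distance $k$ of every point of a rectangular street grid, and it pays for both distance and stops. Zeng, Chopra and Smilowitz proved a trade-off constraint between these two costs and constructed paths that meet it within small constant factors. They treat three variants of the problem in turn. We give one short, self-contained proof for all three. For a linear cost, it suffices to use one lattice of stops, the cheapest per unit area, and all the approximation constants come from averaging two inequalities. No convex program, mixture of paths or comparison of polygonal frontiers is needed. The proof also gives better constants. On large grids the ratios $9/8$ and $11/10$ become $1+1/(4k-2)$ and $1+1/(6k-2)$.

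**Keywords:** covering path problem; grid optimization; lattice covering; approximation algorithm

## 1. Introduction

A school bus must stop within walking distance of every student, and it loses time both by driving and by stopping. These two costs compete. With frequent stops, each pass of the bus serves a wide band of streets and the route is short. With infrequent stops, the passes must be closer together and the route is longer. Zeng, Chopra and Smilowitz [9] quantified this effect on a rectangular street grid.

Let $m\ge n$ be positive integers, $N=mn$ and $D=[0,n]\times[0,m]$. Write $D_{int}$ for the integer points of $D$, and $D_{edge}$ for the points of $D$ with at least one integer coordinate. Distances and lengths are in the $l_1$ norm unless stated otherwise.

**Definition 1 (Covering path).** A *covering path* of a region, with radius $k$, is a sequence of stops $F_1,\dots,F_T$ such that every point of the region is within distance $k$ of some stop. Its *steps* are $d_i=\|F_{i+1}-F_i\|_1$ and its *length* is $L=\sum_i d_i$. A pair $(L,T)$ is *feasible* if some covering path has length at most $L$ and at most $T$ stops.

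**CPPG.** Given $k\ge1$ and $\alpha,\beta\ge0$, minimize $\alpha L+\beta T$ over covering paths of $D_{edge}$ with stops in $D_{int}$.

The main result of [9] is a lower bound, called the trade-off constraint, together with explicit paths that match it within a constant factor on large grids. It is proved for a relaxed, a continuous and a discrete variant, and the last two together make up the CPPG. The lower bounds are Theorems 1, 4 and 7 of [9], and the approximation guarantees are Theorems 3, 6 and 9, in the arXiv numbering. Our Theorems 1 and 2 give all six.

The argument has three parts.

1. A step of length $d$ covers at most $g(d)$ new ground. The value of $g(d)$ is read off from two overlapping squares.
2. For certain *admissible* $d$, a lattice of stops with spacing $d$ serves exactly $g(d)$ per stop. One area count bounds the cost of visiting any of these lattices.
3. Every other relevant $d$ is odd, and the cost inequalities for $d-1$ and $d+1$ can be averaged.

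Section 2 describes earlier work and what we take from it. Section 3 defines the variants, Section 4 contains the proof, and Section 5 concludes.

## 2. Literature Review

### 2.1 Covering tour and path problems

The closest work is [9], and several ingredients below come from it:

- the parity reduction of the CPPG;
- the idea of bounding what each stop adds to its predecessor;
- the patterns of stops, with the two-corner covering argument for the staggered pattern;
- the projection of outlying stops onto $D$;
- the mixing of two patterns, which we use only in Corollary 2.

With integer stops, the proof in [9] computes overlaps by a case analysis and converts the bounds into polygonal frontiers. It then estimates the cost of each kind of path and of their mixtures, and compares the frontiers. This is done once for each variant. We replace the overlap computations by one observation about a chessboard and the cost estimates by Proposition 2. The mixtures and frontier comparisons are replaced by Lemma 2.

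A sequel by the same authors [10] extends the relaxed variant to other regions, taking the trade-off constraint from [9]. There the quotient $(\alpha d+\beta)/g(d)$ appears as the value of an optimization problem, stops are counted through disjoint cells, and passes are joined along the boundary. Proposition 2 uses the last two devices. The integer variants are mentioned in [10] but not analyzed. Fan [5] applies the bound and construction of [9] to dense random demand with unrestricted stops. Related combinations of travel and stopping costs are studied by Fekete, Mitchell and Schmidt [6] and by Carlsson and Jia [1]. Routing in parallel swaths is classical [3].

### 2.2 Covering problems on grid graphs

The lattice that minimizes the number of stops in the discrete variant is the perfect Lee code of Golomb and Welch [8]. Fata, Smith and Sundaram [4], extending a construction of Chang, project it from an enlarged rectangle to obtain distance dominating sets; see also [7]. Pricing a solution per unit of new coverage is familiar from set covering [2]. These references are for credit only, since every fact we use is proved below.

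## 3. The Problem Settings

Table 1 lists the CPPG with its continuous (C), discrete (D) and relaxed (RC) variants. It also defines the parameter $s$ that lets us treat them together.

| | CPPG | C-CPPG | D-CPPG | RC-CPPG |
|---|---|---|---|---|
| Stops lie in | $D_{int}$ | $D_{int}$ | $D_{int}$ | $D$ |
| Region to cover | $D_{edge}$ | $D$ | $D_{int}$ | $D$ |
| Radius $k$ | real, $\ge1$ | integer, $\ge1$ | integer, $\ge1$ | real, $>0$ |
| $s$ | $\lfloor 2k\rfloor$ | $2k$ | $2k+1$ | $2k$ |

*Table 1: The four problems.*

In each of the three variants, a stop covers exactly those points of the region that are within distance $s/2$ of it.

**Proposition 1 (Reduction).** *The CPPG has the same covering paths as the C-CPPG of radius $s/2$ when $s$ is even, and as the D-CPPG of radius $(s-1)/2$ when $s$ is odd.*

*Proof of Proposition 1.* Let the *test points* be the midpoints of the grid edges if $s$ is even, and the grid vertices if $s$ is odd. The distance from a test point to a stop lies in $(s-1)/2+\mathbb Z$, and $k<(s+1)/2$. So stops that cover $D_{edge}$ with radius $k$ cover the test points with radius $(s-1)/2$.

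Conversely, every point of $D_{edge}$, and for even $s$ every point of $D$, is within $1/2$ of a test point. Covering the test points with radius $(s-1)/2$ therefore covers these sets with radius $s/2\le k$. ∎

The reduction preserves $s$, so it remains to treat the three variants.

## 4. Analysis of the Three Variants

### 4.1 Trade-off constraint

Let $b(t)=t^2/2$ in the RC-CPPG and C-CPPG, and $b(t)=\lceil t^2/2\rceil$ in the D-CPPG. Define
$$g(d)=b(s)-b(s-d)\quad(0\le d\le s),\qquad g(d)=b(s)\quad(d\ge s).$$
With integer stops, we use this formula for integer $d$ and interpolate linearly in between. For a possible step length $d\le s$, it reads
$$g(d)=d\Big(s-\frac d2\Big)+\begin{cases}\frac12&\text{in the D-CPPG with $d$ odd},\\[2pt] 0&\text{otherwise.}\end{cases}\tag{1}$$
Thus $g$ is the function called $f$, $f_{LB-C}$ or $f_{LB-D}$ in [9], and $ds/2\le g(d)\le ds$ on $[0,s]$. It is nondecreasing and concave. In the D-CPPG this holds because the increments of $b$ are $1,1,3,3,5,5,\dots$

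**Theorem 1 (Trade-off constraint).** *In each variant, the steps of a covering path satisfy*
$$\sum_i g(d_i)\ge N-b(s).\tag{2}$$
*Consequently, every feasible pair with $T>1$ satisfies*
$$(T-1)\,g\Big(\frac{L}{T-1}\Big)\ge N-b(s).\tag{3}$$

*Proof of Theorem 1.* Let the *size* of a set be its number of integer points in the D-CPPG, and its area otherwise. The region to be covered has size at least $N$.

In the coordinates $(x+y,\,x-y)$, distance becomes the maximum norm. The ball of radius $s/2$ about $F_i$ becomes an axis-parallel square $B_i$ of side $s$. A subsquare of side $t$ in a corner of $B_i$ has size $b(t)$:

- For area, this holds because the change of coordinates doubles areas.
- In the D-CPPG, where $s$ is odd and $t$ is an integer, $B_i$ is an $s\times s$ chessboard with black corners. The original integer points are the centers of its black cells. A $t\times t$ corner block has $\lceil t^2/2\rceil$ black cells.

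If $d_i<s$, then $B_i\cap B_{i+1}$ is a rectangle in a corner of $B_{i+1}$ with both sides at least $s-d_i$. Hence $B_{i+1}\setminus B_i$ has size at most $b(s)-b(s-d_i)=g(d_i)$. If $d_i\ge s$, it has size at most $b(s)=g(d_i)$. These differences, together with $B_1$, cover the region. This proves (2).

For (3), apply Jensen's inequality with weight $1/(T-1)$ on each $d_i$ and any remaining weight on $0$. Then use $\sum_i d_i\le L$ and the monotonicity of $g$. ∎

### 4.2 Near-optimal paths

**Definition 2 (Admissible spacings).** The *admissible* spacings $d$ are those listed in Table 2. For each of them, $\Lambda_d$ is the lattice generated by the vectors $v$ and $w$ of its row.

| | Spacing $d$ | $v$ | $w$ |
|---|---|---|---|
| (a) | any $d\in(0,s]$ in the RC-CPPG; any even $d\in(0,s]$ otherwise | $(0,d)$ | $(s-\frac d2,\frac d2)$ |
| (b) | $d=1$ in the D-CPPG | $(0,1)$ | $(s,0)$ |
| (c) | $d=s$ in the D-CPPG | $(k,k+1)$ | $(k+1,-k)$ |

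*Table 2: The lattices of stops.*

In every row, $\|v\|_1=d$, and $|\det(v,w)|=g(d)$ by (1). The lattice is integral whenever the stops must be. The spacing $s$ is always admissible.

**Lemma 1.** *The lattice $\Lambda_d$ covers the plane with radius $s/2$ in case (a), and covers $\mathbb Z^2$ with that radius in cases (b) and (c).*

*Proof of Lemma 1.* (a) The horizontal and vertical lines through lattice points cut the plane into boxes of width $s-d/2$ and height $d/2$. Each box has two opposite corners in $\Lambda_d$. The distances from any point of the box to these corners add up to $s$, so one of them is at most $s/2$.

(b) Every integer is within $s/2$ of a multiple of $s$.

(c) The vectors $v,w$ are orthogonal, with $l_1$ norm $s$ and squared Euclidean norm $(s^2+1)/2$. Any lattice vector other than $0,\pm v,\pm w$ therefore has Euclidean norm, and hence $l_1$ norm, greater than $s$. Since $2k<s$, the $b(s)$ integer points within distance $k$ of the origin lie in different cosets of $\Lambda_d$. The index of $\Lambda_d$ in $\mathbb Z^2$ is $b(s)$, so they represent every coset. ∎

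**Proposition 2 (The type-$d$ path).** *Let $N^+=(m+3s)(n+3s)$. For each admissible $d$ there is an explicit covering path with*
$$T\le\frac{N^+}{g(d)},\qquad L\le\frac{d\,N^+}{g(d)}.$$

*Proof of Proposition 2.* Let $Q=[-s/2,s/2]^2$. Every lattice point that covers a point of $D$ lies in the rectangle $D+Q$.

*Construction.* The lines through lattice points in direction $v$ meet $D+Q$ in parallel chords. Traverse the chords in order and in alternating directions, stopping at each lattice point. Pass from one chord to the next along the boundary of $D+Q$. The two choices of initial direction use non-overlapping boundary arcs. Take the better choice, which spends at most half the perimeter, $m+n+2s$, on these arcs.

Now move each stop to its nearest point of $D$, by truncating each coordinate, and drop repeated stops. This map fixes $D$, preserves integrality and increases no distance. By Lemma 1 the result is a covering path, and its length and stop count have not increased.

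*Cost.* Let $u$ be the component of $w$ orthogonal to $v$. It is $(s-d/2,0)$ in case (a) and $w$ otherwise. The rectangle
$$P=[-\tfrac12,\tfrac12]\,v+[-\tfrac12,\tfrac12]\,u$$
has area $g(d)$, and Table 2 shows that $P\subseteq Q$. The copies of $P$ centered at the lattice points of $D+Q$ have disjoint interiors. They lie in $D+2Q$, which has area $M=(m+2s)(n+2s)$. Hence $T\le M/g(d)$.

In the same way, widen each chord by adding the segment $[-\frac12,\frac12]u$. The resulting strips have disjoint interiors and lie in $D+2Q$. A chord of length $\ell$ gives a strip of area $\ell\,g(d)/d$, so the chords have total length at most $dM/g(d)$. Since $g(d)\le ds$,
$$L\le\frac{dM}{g(d)}+(m+n+2s)\le\frac{d}{g(d)}\big(M+s(m+n+2s)\big)\le\frac{d\,N^+}{g(d)}.\qquad∎$$

Up to the treatment of the boundary, these are the up-and-down and zigzag paths of [9].

### 4.3 Optimization problem

The lattice $\Lambda_d$ pays $\alpha d+\beta$ for every $g(d)$ units of area. The lowest available price is
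$$\rho=\inf_{d\text{ admissible}}\frac{\alpha d+\beta}{g(d)}.\tag{4}$$
We show that no step of any path beats this price by more than the factor
$$\gamma=\begin{cases}1&\text{in the RC-CPPG, and in the D-CPPG with } s=3,\\[2pt] 1+\dfrac1{2s-2}&\text{in the C-CPPG},\\[8pt] 1+\dfrac1{3s-5}&\text{in the D-CPPG with } s\ge5.\end{cases}$$

**Lemma 2.** *Every possible step length $d$ satisfies $\rho\,g(d)\le\gamma(\alpha d+\beta)$.*

*Proof of Lemma 2.* The inequality
$$\rho\,g(d)\le\alpha d+\beta\tag{5}$$
holds for admissible $d$ and for $d=0$. It also holds for $d\ge s$, because $s$ is admissible and $g$ is constant from $s$ on.

The only case left is that of integer stops and odd $d<s$. In the D-CPPG we may also assume $d\ge3$, and hence $s\ge5$. Both $d-1$ and $d+1$ satisfy (5). Averaging the two inequalities gives
$$\rho\,h\le\alpha d+\beta,\qquad\text{where } h=\tfrac12\big(g(d-1)+g(d+1)\big).$$
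By (1) and the monotonicity of $g$:

- in the C-CPPG, $g(d)=h+\frac12$ and $h\ge\frac12\big(g(0)+g(2)\big)=s-1$;
- in the D-CPPG, $g(d)=h+1$ and $h\ge\frac12\big(g(2)+g(4)\big)=3s-5$.

In both cases $g(d)\le\gamma h$, which proves the lemma. ∎

**Theorem 2 (Approximation guarantee).** *Let $\alpha,\beta\ge0$, $0<\varepsilon\le1$ and $m\ge n\ge8s/\varepsilon$. In each variant, and hence in the CPPG, the type-$d$ path with $d$ attaining (4) costs at most $\gamma(1+\varepsilon)$ times the optimum. In the RC-CPPG with $\beta=0$, where (4) need not be attained, the same holds for every sufficiently small $d$.*

*Proof of Theorem 2.* By Proposition 2, our path costs at most $\rho N^+$. By Lemma 2 and (2), every covering path satisfies
$$\gamma(\alpha L+\beta T)\ge\sum_i\gamma(\alpha d_i+\beta)\ge\rho\sum_i g(d_i)\ge\rho\,\big(N-b(s)\big).$$
Put $\delta=s/n\le\varepsilon/8$. Since $b(s)\le s^2$,
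$$\frac{N^+}{N-b(s)}\le\frac{(1+3\delta)^2}{1-\delta^2}<1+8\delta\le1+\varepsilon.\tag{6}$$
The strict inequality is equivalent to $5\delta+4\delta^2<1$, which holds for $\delta\le1/8$. This proves the first assertion.

In the RC-CPPG with $\beta=0$, the quotient in (4) tends to $\rho$ as $d\to0$. The strict inequality in (6) then gives the second assertion. ∎

This completes the proof of the main result.

**Remark (Finding the spacing).** The derivative of $(\alpha d+\beta)/\big(d(s-d/2)\big)$ has the sign of $\alpha d^2/2+\beta d-\beta s$. For $\beta>0$, the quotient therefore decreases up to
$$d^*=\frac{2s}{1+\sqrt{1+2\alpha s/\beta}}\le s$$
and increases afterwards. For $\beta=0$, set $d^*=0$. In the RC-CPPG with $\beta>0$ we take $d=d^*$. With integer stops there are at most four candidates: the nearest admissible even number on each side of $d^*$, and $1$ and $s$ in the D-CPPG. The stops are then listed chord by chord, so the CPPG algorithm runs in time polynomial in the size of the grid.

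### 4.4 Summary and consequences

All four problems satisfy $\gamma s\le3k$. Applying Theorem 2 with $\varepsilon/\gamma$ in place of $\varepsilon$ therefore gives the ratio $\gamma+\varepsilon$ whenever $n\ge24k/\varepsilon$. Table 3 compares the guarantees.

| Variant | Ratio in [9] | for $n\ge$ | Ratio here | for $n\ge$ |
|---|---|---|---|---|
| RC | $1+\varepsilon$ | $16k/\varepsilon$ | $1+\varepsilon$ | $16k/\varepsilon$ |
| C, $k=1$ | $\frac32+\varepsilon$ | $100k^2/\varepsilon$ | $\frac32+\varepsilon$ | $24k/\varepsilon$ |
| C, $k=2$ | $\frac76+\varepsilon$ | $100k^2/\varepsilon$ | $\frac76+\varepsilon$ | $24k/\varepsilon$ |
| C, $k\ge3$ | $\frac98+\varepsilon$ | $100k^2/\varepsilon$ | $1+\frac1{4k-2}+\varepsilon$ | $24k/\varepsilon$ |
| D, $k=1$ | $\frac{11}{10}+O(\varepsilon)$ | order $k/\varepsilon$ | $1+\varepsilon$ | $24k/\varepsilon$ |
| D, $k\ge2$ | $\frac{11}{10}+O(\varepsilon)$ | order $k/\varepsilon$ | $1+\frac1{6k-2}+\varepsilon$ | $24k/\varepsilon$ |

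*Table 3: Approximation ratios for the cost $\alpha L+\beta T$.*

The single-objective and two-objective conclusions of [9] follow from the same estimates. All implied constants below are absolute.

**Corollary 1 (One objective).** *Let $k\ge1$ and $n\ge s$. The minimum stop count is $N/b(s)+O(m)$. Up to $O(m)$, the minimum length is $N/(2k)$ in the RC-CPPG and $N/(2k+1)$ in the D-CPPG, and it lies between $N/(2k-\frac12)$ and $N/(2k-1)$ in the C-CPPG.*

*Proof.* For the stop count, use $g\le b(s)$ in (2), and take the type-$s$ path. For the length, use $g(d)\le sd$ in (2), or $g(d)\le(s-\frac12)d$ in the C-CPPG. The upper bounds come from Proposition 2 with $d\to0$, $d=1$ and $d=2$, respectively. ∎

**Corollary 2 (Both objectives).** *Let $n\ge8s$, and let $(L,T)$ satisfy (3) with $T>1$. Some covering path has length at most $\gamma(1+O(s/n))L$ and at most $\gamma(1+O(s/n))T$ stops.*

*Proof.* Put $d=\min\{s,L/(T-1)\}$. Then $d>0$, and by (3),
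$$\frac{N-b(s)}{g(d)}\le T,\qquad \frac{d\,(N-b(s))}{g(d)}\le L.\tag{7}$$
If $d$ is admissible, Proposition 2 and (6) finish the proof.

Otherwise the stops are integral. Let $\hat g$ interpolate $g$ linearly between $0$ and the admissible spacings. The inequality $g(d)\le\gamma h$ in the proof of Lemma 2 shows that $g\le\gamma\hat g$ at the integers of $[0,s]$, and hence on the whole interval.

Write $d=\lambda_1e_1+\lambda_2e_2$ as a convex combination of the two adjacent interpolation nodes. Cover $D$ by two vertical strips of widths $\lceil n\lambda_jg(e_j)/\hat g(d)\rceil$, omitting a strip with $e_j=0$. Each remaining $e_j$ is at least $d/2$. Use the type-$e_j$ path on strip $j$. Since $g(e_j)\ge e_js/2$, Proposition 2 bounds its stop count by $\lambda_jN/\hat g(d)+O(m/e_j)$, and its length by $e_j$ times this.

Joining the two paths adds length at most $2m$. The totals are
$$T'\le\frac N{\hat g(d)}+O\Big(\frac md\Big),\qquad L'\le\frac{dN}{\hat g(d)}+O(m).$$
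Both error terms have relative size $O(s/n)$, because $\hat g(d)\le ds$. Now use $g\le\gamma\hat g$ and (7). ∎

**Remark (The intermediate tightness estimates).** In the RC-CPPG, put $r=s-d/2\ge k$. Only the lines $x=ir$ with $0\le i\le\lceil n/r\rceil$ are needed, and each projects to a segment of length $m$. With (7) and the count $T'\le M/g(d)$, this gives, for $N>2k^2$,
$$L'\le\Big(\frac nr+2\Big)m+n\le L+3m+2k,\qquad \frac{T'}T\le\frac{N}{N-2k^2}\Big(1+\frac{4k}n\Big)^2.$$
These are the bounds of [9, Theorem 2]. The last display in the proof of Corollary 2 corresponds to [9, Theorems 5 and 8]. We have not tracked its additive constants, since the approximation guarantees no longer depend on them.

## 5. Conclusion

The trade-off constraints and approximation guarantees for the CPPG follow from an overlap of two squares, an area count for a lattice, and an average of two inequalities. The proof also locates the loss. On large grids, the whole gap between the two bounds comes from odd step lengths, where $g$ exceeds the mean of its neighboring values by $\frac12$ or by $1$. This explains why the ratios tend to $1$ as $k$ grows. We do not claim that the factor $\gamma$ is best possible for a fixed radius.
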